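# When Can One Log Both Train and Evaluate? A Categorization of Data Reuse for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Off-policy evaluation* (OPE) of learned policies is usually justified either by a time order or by stability of the learner. We study every fixed design in which each of $T$ i.i.d. records scores a policy trained on a prescribed set of other records. The target is the average value of these policies. We assume bounded scores and, for limit theorems, that the average squared centered score converges to a positive constant.

First, we prove a normal approximation bound for all such designs. If no two records train each other's policies, asymptotic normality requires only that the learners be insensitive to resampling a fraction $\kappa/T$ of their data, where $\kappa$ is the core number of the design. Time order and stability are the two endpoints of this condition, and the scale $\kappa/T$ is sharp between them.

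Second, we classify the designs. Consider learners of bounded total influence, or arbitrary learners whose training sets are independently thinned at a fixed positive rate. The Wald interval is asymptotically valid for all such learners if and only if $\kappa$ and the largest number of disjoint mutually training pairs are both $o(T)$.

## 1 Introduction

In contextual bandit applications, one log often has two jobs. It is used to learn a policy, and it is used to estimate the reward that the policy would earn. The standard guarantees for the second job assume that the policy does not depend on the log, and they can fail when the two jobs share records.

Kato, Abe, Ariu and Yasui (2020) therefore ask in which practical situations OPE is justified. They list four:

- a policy given in advance;
- a policy learned in an earlier period (inter-temporal OPE, ITOPE);
- a policy learned on a separate part of the sample (sample splitting OPE, SSOPE);
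- a sequence of policies, each learned from the records before the one that scores it (on-policy off-policy evaluation, OPOPE).

They also consider off-policy cross-validation (OPCV). Their list gives sufficient conditions. It leaves open which other ways of reusing a log are valid, and whether any of them lets the learner see more data than OPOPE.

We address both questions for an i.i.d. log with bounded scores and a convergent average variance. We describe data reuse by a directed graph that specifies which records train the policy scored on each record. The cycles of this graph then determine validity.

We make four contributions: (i) a normal approximation for every graph, which contains the martingale argument and the stability argument as special cases; (ii) a necessary and sufficient condition on the graph, both for learners of bounded influence and for arbitrary learners run on randomly thinned data; (iii) the corresponding condition for symmetric learners of bounded influence; (iv) examples showing that the trade-off in (i) between look-ahead and stability is sharp.

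Sections 2 and 3 give the setting and review earlier work. Section 4 states the results, and Section 5 applies them to the choice of a design. The proofs of the theorems are in the appendices.

## 2 Problem Setting

### 2.1 Data-Generating Process

A record $Z_t=(X_t,A_t,Y_t)$ consists of a covariate, an action in $\{1,\dots,K\}$ and a reward $Y_t=Y_t(A_t)$. We observe
$$Z_1,\dots,Z_T\ \overset{\mathrm{i.i.d.}}{\sim}\ p(x)\,\pi^{\mathrm b}(a\mid x)\,p(y\mid a,x),$$
where the behavior probability $\pi^{\mathrm b}$ is known. The value of an evaluation probability $\pi$ is $R(\pi)=\mathbb E\sum_a\pi(a\mid X)Y(a)$.

The number $T$ counts the records used for evaluation. Records used only for training, such as the past period in ITOPE, are conditioned on and treated as fixed.

### 2.2 Reuse Designs and the Average Policy Value

A *design* is a family of training sets $N_t\subseteq[T]\setminus\{t\}$, chosen before the data are seen. The $t$-th *learner* maps $(Z_s)_{s\in N_t}$ and a random seed to an evaluation probability $\pi_t$ and a reward model $\hat f_t$. The seeds are independent of each other and of the log. Learners are measurable maps that may depend on $t$, on $T$ and on the indices of their records.

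The augmented inverse probability weighting score is
$$\psi_t=\sum_a\pi_t(a\mid X_t)\Big\{\frac{\mathbf 1[A_t=a]\,(Y_t-\hat f_t(a,X_t))}{\pi^{\mathrm b}(a\mid X_t)}+\hat f_t(a,X_t)\Big\}.$$
Following Kato et al., we estimate the average policy value $\overline R=T^{-1}\sum_tR(\pi_t)$ by $\widehat R=T^{-1}\sum_t\psi_t$. Put
$$\xi_t=\psi_t-R(\pi_t),\qquad W_T=\sqrt T(\widehat R-\overline R)=\frac1{\sqrt T}\sum_t\xi_t,\qquad Q_T=\frac1T\sum_t\xi_t^2 .$$
The *Wald interval* at level $\alpha$ is $\widehat R\pm z\hat\sigma/\sqrt T$. Here $z=\Phi^{-1}(1-\alpha/2)$ and $\hat\sigma^2=T^{-1}\sum_t(\psi_t-\widehat R)^2$.

**Assumption 1.** The ratios $\pi_t/\pi^{\mathrm b}$, the rewards and the models $\hat f_t$ are bounded uniformly in $t$ and $T$.

It follows that $|\xi_t|\le C_0$ for a constant $C_0$, and that $\xi_t$ has mean zero over $Z_t$ when everything else is fixed.

**Assumption 2.** $Q_T\xrightarrow{\mathrm p}\sigma^2$ for a constant $\sigma^2>0$.

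This is the usual variance condition of the martingale central limit theorem. It does not require the policies to converge.

**Notations:** We write $[T]=\{1,\dots,T\}$ and $\|F\|=(\mathbb E|F|^2)^{1/2}$. The operator $\mathbb E_s$ integrates out $Z_s$. The variable $\bar\xi_t$ is $\xi_t$ averaged over its seed.

## 3 Preliminaries of OPE with Learned Policies

We use two measures of how much the learners react to their data. Let $\bar\xi_t^{[\epsilon]}$ be $\bar\xi_t$ recomputed after each training record is independently resampled with probability $\epsilon$, with $Z_t$ kept. The *sensitivity* and the *influence* are
$$\mathrm{Sen}(\epsilon)=\max_t\tfrac12\big\|\bar\xi_t-\bar\xi_t^{[\epsilon]}\big\|^2,\qquad \mathrm{Inf}=\max_t\sum_{s\ne t}\|\bar\xi_t-\mathbb E_s\bar\xi_t\|^2 .$$
These are the noise sensitivity (Benjamini, Kalai and Schramm, 1999) and the total influence. They satisfy $\mathrm{Sen}(\epsilon)\le\epsilon\,\mathrm{Inf}$.

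Learners run with *dropout* $p$ if the seed of each one first discards every training record independently with probability $p$. Whatever is then done with the remaining records, $\mathrm{Inf}\le C_0^2/p$ (Lemma 2). This is a form of the stability of bagging (Soloff, Barber and Willett, 2024).

Earlier limit theorems mostly follow one of two routes.

**Time order.** If $N_t\subseteq\{1,\dots,t-1\}$, the $\xi_t$ are martingale differences. This is the structure of progressive validation (Blum, Kalai and Langford, 1999), of the methods of Luedtke and van der Laan (2016) and Wager (2024), and of OPOPE.

**Stability.** For cross-validation, Bayle et al. (2020) prove normality under a condition that corresponds to $\mathrm{Inf}\to0$; see also Austern and Zhou (2020). With a fixed number of folds, convergence of the learned model suffices (Fava, 2025).

Outside these cases, the results we know concern particular designs, mainly cross-validation. Fava (2026) obtains normality under a locality condition, with a variance corrected for cross-fold correlation. He and Yan (2026) find non-normal limits for cross-fitted heterogeneity tests. Worst-case variances are studied by Nachum, Urbanke and Weinberger (2025) and in arXiv:2612.41595 and arXiv:2612.42377. We know of no earlier classification of general designs.

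The closest mathematical precedent comes from Wiener space. Üstünel and Zakai (1995) show that the Skorokhod integral of a smooth unit vector field is Gaussian if its derivative is quasi-nilpotent, even when the field is not adapted; see also Privault (2009). That result suggested looking at cycles, and Theorem 1 is a quantitative relative of it on general product spaces. The determinant identity in Appendix C is the finite-dimensional linear case of Ramer's (1974) formula.

## 4 Categorization based on the Reuse Design

Call $\{s,t\}$ a *mutual pair* if $s\in N_t$ and $t\in N_s$. We attach three numbers to a design.

- The *core number* is
$$\kappa=\max_{\emptyset\ne V\subseteq[T]}\ \min_{s\in V}\ |\{t\in V:s\in N_t\}|.$$
The records can be ordered so that each one trains at most $\kappa$ policies that are scored before it (Lemma 3). In particular, $\kappa=0$ exactly when the design has no cycle.
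- The *matching number* $\nu$ is the largest number of disjoint mutual pairs.
- The *clique number* $\omega$ is the largest size of a set in which all pairs are mutual. It satisfies $1\le\omega\le\kappa+1$.

Both $\kappa$ and $\nu$ can be computed in polynomial time. The table gives examples, with folds of equal size.

| Design | $\kappa$ | $\nu$ | $\omega$ |
|---|---|---|---|
| Given policy, ITOPE, SSOPE, OPOPE | $0$ | $0$ | $1$ |
| OPCV with $F\ge2$ folds | $T-T/F$ | $\lfloor T/2\rfloor$ | $F$ |
| Rotation: three folds, each training the next one cyclically | $T/3$ | $0$ | $1$ |
| Daily rotation: a rotation within each day of $b$ records, plus all earlier days | $b/3$ | $0$ | $1$ |

### 4.1 A Normal Approximation for Every Design

**Theorem 1.** *Suppose that Assumption 1 holds, and put*
$$\Delta_T=\mathrm{Sen}\Big(\frac\kappa T\Big)+\frac{\nu\omega}{T}\,\mathrm{Sen}\Big(\frac1\omega\Big).$$
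*Then, for every real $\theta$,*
$$\Big|\mathbb E\exp\Big(\mathrm i\theta W_T+\frac{\theta^2}2Q_T\Big)-1\Big|\le C\big(\Delta_T^{1/4}+T^{-1/2}\big),$$
*where $C$ depends only on $\theta$ and $C_0$.*

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\Delta_T\to0$. Then $W_T\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2)$. If also $\omega=o(T)$, the Wald interval covers $\overline R$ with probability at least $1-\alpha-o(1)$.*

The proofs are in Appendix B. For bounded scores, the condition $\Delta_T\to0$ contains both routes of Section 3.

- For a design without cycles, $\Delta_T=0$ for all learners.
- For OPCV with a fixed number of folds, the condition is equivalent to $\mathrm{Sen}(1)\to0$. This says that the learned centered score function is asymptotically nonrandom.
- For every design,
$$\Delta_T\le \mathrm{Inf}\cdot(\kappa+\nu)/T,\tag{1}$$
so $\mathrm{Inf}\to0$ always suffices.

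The new cases lie between these. If there are no mutual pairs, the learners need only be insensitive to resampling about $\kappa$ randomly chosen records of the log. They may depend strongly on the log as a whole, and on the particular records that close the cycles. By (1), dropout at any rate $p$ with $(\kappa+\nu)/(pT)\to0$ gives $\Delta_T\to0$ for all learners.

### 4.2 Necessary and Sufficient Conditions

Fix a class of learners. A sequence of designs is *normal* for the class if $W_T\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2)$ for every data-generating process and all learners in the class that satisfy Assumptions 1 and 2. It is *valid at level $\alpha$* if, in all the same cases, the Wald interval has coverage at least $1-\alpha-o(1)$.

**Theorem 2.** *Fix $\alpha\in(0,1)$, $L\in(0,\infty)$ and $p\in(0,1)$. Take either the class of learners with $\mathrm{Inf}\le L$ or the class of all learners run with dropout $p$. For every sequence of designs, the following are equivalent:*

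*(i) $\kappa+\nu=o(T)$;*

*(ii) the designs are normal for the class;*

*(iii) the designs are valid at level $\alpha$ for the class.*

The proof is in Appendix C. Condition (i) does not involve $\alpha$, $L$ or $p$. Thus conservative coverage at a single level, for every learner in the class, already forces asymptotic normality for all of them.

The two parts of (i) behave differently. A number of mutual pairs linear in $T$ can break the interval. Longer cycles are harmless unless a positive fraction of all $T^2$ possible training relations must be removed to eliminate them.

In practice, learners often ignore the indices of their training records. Call them *symmetric* if each $\bar\xi_t$ is invariant under permutations of its training records. Define
$$\nu_{\mathrm{sym}}=\sum_{\{s,t\}\ \mathrm{mutual}}(|N_s|\,|N_t|)^{-1/2}.$$

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $L\in(0,\infty)$. For the class of symmetric learners with $\mathrm{Inf}\le L$, statements (ii) and (iii) are each equivalent to $\kappa+\nu_{\mathrm{sym}}=o(T)$. If this condition fails, undercoverage occurs for a single symmetric algorithm that uses no seed and is the same for all $t$ and $T$.*

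The proof is also in Appendix C.

### 4.3 Sharpness

**Theorem 4.** *Let $\delta\in(0,1)$, and let $\kappa_T$ be integers with $1\le\kappa_T=o(T)$. For large $T$, there are designs with core number $\kappa_T$ and no mutual pairs, and learners satisfying Assumptions 1 and 2 with $\mathrm{Inf}\le\delta T/\kappa_T$, such that $W_T$ does not converge to $\mathcal N(0,\sigma^2)$.*

The proof is in Appendix D. These learners have $\Delta_T\le\delta$, and $\mathrm{Sen}(\epsilon_T)\to0$ whenever $\epsilon_T=o(\kappa_T/T)$. Hence the scale $\kappa/T$ in Theorem 1 cannot be lowered. Theorem 2 gives the same conclusion when $\kappa$ is of order $T$. The case $\kappa_T=1$ shows that Theorem 2 is false for unrestricted learners without dropout.

**Remark 1 (Unrestricted learners).** Under Assumption 1, $\widehat R-\overline R\xrightarrow{\mathrm p}0$ for all learners if and only if $\omega=o(T)$. Indeed, Lemma 1 bounds the mean squared error by $C_0^2\omega/T$. For the converse, use the test environment of Appendix A. Let $h_t$ be the product of the signs $\varepsilon_s$ over a largest clique when $t$ is in that clique, and let $h_t=\varepsilon_t$ otherwise. The error is then $\pm\omega/(4T)+O_p(T^{-1/2})$.

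Normality for unrestricted learners is hard to decide. Take any graph on $n$ vertices as the graph of mutual pairs, and add unconnected records until $T=\lceil n^{3/2}\rceil$. If $\omega\le n^{0.1}$, the first $n$ terms of $W_T$ are negligible by Lemma 1, so the designs are normal. If $\omega\ge n^{0.9}$, the learners above give $|W_T|\xrightarrow{\mathrm p}\infty$. Distinguishing these two cases is NP-hard (Zuckerman, 2007).

## 5 Choice of a Design

**Corollary 2.** *Suppose that a sequence of designs is valid at some level for one of the classes in Theorems 2 and 3. Then the following hold.*

*(a) After reordering the records and deleting $o(T^2)$ training relations, $N_t\subseteq\{1,\dots,t-1\}$ for all $t$.*

*(b) For every $x\in(0,1)$, the fraction of indices $t$ with $|N_t|\ge xT$ is at most $1-x+o(1)$.*

*Proof.* We have $\kappa=o(T)$. In the order of Lemma 3, at most $\kappa T$ relations $s\in N_t$ have $s>t$. This proves (a). For (b), fix $\gamma>0$. An index $t\le(x-\gamma)T$ with $|N_t|\ge xT$ accounts for at least $\gamma T$ of these relations. So there are at most $\kappa/\gamma=o(T)$ such indices. Now let $\gamma\to0$. ∎

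OPOPE attains the bound in (b) for every $x$. To first order, therefore, no valid design with the same evaluated records gives its learners more data.

In particular, a design is invalid if every policy is trained on a fixed positive fraction of the evaluated records. This covers OPCV with any number of folds. It also covers the three-fold rotation, although there the $\xi_t$ are exactly uncorrelated by Lemma 1.

Cycles confined to short periods are allowed. Suppose that each day has $b=o(T)$ records. Daily rotation is then valid for both classes in Theorem 2.

A more generous design trains each policy on all other records up to the end of its day. It has $\kappa=b-1$ and $\nu_{\mathrm{sym}}=O(b\log(eT/b))$, while $\nu$ is of order $T$ for $b\ge2$. It is therefore valid for symmetric learners of bounded influence, but not for all learners of bounded influence.

## 6 Conclusion

For i.i.d. logs with bounded scores and a convergent average variance, we determined which reuse designs justify the Wald interval for learners with bounded influence or dropout. All of them are contained in OPOPE up to $o(T^2)$ training relations, although they may contain many cycles. We also showed that time order and stability are the endpoints of one sharp trade-off.

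The undercoverage that we construct for invalid designs is strictly positive, but we do not determine its largest possible size. Adaptive behavior policies and designs chosen from the data are outside our results.

## Appendix A. Preliminaries

### A.1 Mathematical Tools

A square-integrable function of the records has the orthogonal Hoeffding decomposition (Efron and Stein, 1981)
$$F=\sum_{I\subseteq[T]}F_I,\qquad F_I=\prod_{t\in I}(1-\mathbb E_t)\prod_{t\notin I}\mathbb E_t\,F.$$
Let $Z_1',\dots,Z_T'$ be an independent copy of the log. Let $F^{(t)}$ be $F$ with $Z_t$ replaced by $Z_t'$. We write
$$\mathcal I(F)=\sum_I|I|\,\|F_I\|^2=\sum_t\|F-\mathbb E_tF\|^2=\frac12\sum_t\|F-F^{(t)}\|^2 .$$

Say that $F$ *belongs to $t$* if it depends only on the records in $N_t\cup\{t\}$ and $\mathbb E_tF=0$. Equivalently, $F_I=0$ unless $t\in I\subseteq N_t\cup\{t\}$. Since $\bar\xi_t$ belongs to $t$,
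$$\mathrm{Sen}(\epsilon)=\max_t\sum_{I\ni t}\big(1-(1-\epsilon)^{|I|-1}\big)\|\bar\xi_{t,I}\|^2,\qquad \mathrm{Inf}=\max_t\sum_{I\ni t}(|I|-1)\|\bar\xi_{t,I}\|^2.\tag{2}$$
By concavity, $\mathrm{Sen}(\epsilon)/\epsilon$ is nonincreasing and is at most $\mathrm{Inf}$.

**Lemma 1.** *If $F_t$ belongs to $t$ for each $t$, then*
$$\Big\|\sum_tF_t\Big\|^2\le\sum_t\sum_I\min(\omega,|I|)\,\|F_{t,I}\|^2 .$$
*If there are no mutual pairs, then for each $I$ at most one $F_{t,I}$ is nonzero. In that case the $F_t$ are orthogonal.*

*Proof.* The indices $t$ with $F_{t,I}\ne0$ lie in $I$, and any two of them form a mutual pair. So there are at most $\min(\omega,|I|)$ of them. Apply the Cauchy–Schwarz inequality for each $I$. ∎

**Lemma 2.** *Under Assumption 1 and dropout $p$, $\mathrm{Inf}\le C_0^2/p$.*

*Proof.* For a fixed seed, $\xi_{t,I}$ vanishes unless every record of $I\setminus\{t\}$ is retained. Cauchy–Schwarz over the seed gives
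$$\|\bar\xi_{t,I}\|^2\le(1-p)^{|I|-1}\,\mathbb E\,\xi_{t,I}^2.$$
Now use (2), the bound $\sum_I\mathbb E\,\xi_{t,I}^2\le C_0^2$, and $n(1-p)^n\le1/p$. ∎

**Lemma 3.** *The records can be ordered so that $|\{t<r:r\in N_t\}|\le\kappa$ for every $r$.*

*Proof.* By the definition of $\kappa$, every nonempty set contains a record that trains at most $\kappa$ policies of that set. Put such a record last, remove it, and repeat. ∎

### A.2 A Test Environment

All counterexamples use two actions with $Y(1)=1$ and $Y(2)=0$, uniform logging, the exact reward model, and $X$ uniform on $[0,1]$. In this environment $\psi_t=\pi_t(1\mid X_t)$.

Let $h_t$ be a function of the covariates that belongs to $t$ and satisfies $|h_t|\le2$. Setting $\pi_t(1\mid X_t)=1/2+h_t/4$ defines a learner with $R(\pi_t)=1/2$ and $\xi_t=h_t/4$. Assumption 1 holds.

By a measurable transformation, each $X_t$ supplies two uniform signs $\varepsilon_t,\zeta_t$ and a standard Gaussian vector $g_t$ of any fixed dimension, all independent.

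## Appendix B. Proof of Theorem 1

Rescale so that $C_0=1$. In this appendix, $C$ depends only on $\theta$. For a family $\xi=(\xi_t)$ bounded by one, put
$$\Lambda(\xi)=\exp\Big(\frac{\mathrm i\theta}{\sqrt T}\sum_t\xi_t+\frac{\theta^2}{2T}\sum_t\xi_t^2\Big).$$
The map $(w,q)\mapsto e^{\mathrm i\theta w+\theta^2q/2}$ is bounded and Lipschitz on $\mathbb R\times[0,1]$. Hence, for two such families,
$$|\mathbb E\Lambda(\xi)-\mathbb E\Lambda(\xi')|^2\le\frac CT\Big(\Big\|\sum_t(\xi_t-\xi_t')\Big\|^2+\sum_t\|\xi_t-\xi_t'\|^2\Big).\tag{3}$$
For real $x$ and $|y|\le1$, Taylor's formula gives
$$\Big|e^{\mathrm i\theta x+\theta^2y/2}-1-\mathrm i\theta x+\frac{\theta^2}2(x^2-y)\Big|\le C\big(|x|^3+|xy|+y^2\big).\tag{4}$$

### B.1 Designs without Mutual Pairs

**Proposition 1.** *Suppose that there are no mutual pairs, that $\xi_t$ belongs to $t$, and that $|\xi_t|\le1$. Put $\beta=(\kappa+1)/T$ and $\bar{\mathcal I}=T^{-1}\sum_t\mathcal I(\xi_t)$. Then*
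$$|\mathbb E\Lambda(\xi)-1|\le C\sqrt{\beta\,\bar{\mathcal I}}.$$
*If $\kappa=0$, the left side is also at most $CT^{-1/2}$.*

The proof starts from the exponential process used in martingale limit theory (Hall and Heyde, 1980). Here one record can change several scores at once, which creates cross terms. Step 3 controls them.

*Proof.* Use the order of Lemma 3, and let $\mathcal F_r=\sigma(Z_j,Z_j':j\le r)$. Define
$$x_{t,r}=\mathbb E[\xi_t\mid\mathcal F_r],\qquad d_{t,r}=x_{t,r}-x_{t,r-1}=\sum_{I:\,\max I=r}\xi_{t,I}.$$
Each $d_{t,r}$ belongs to $t$ and satisfies $|d_{t,r}|\le2$. It vanishes unless $t$ lies in
$$B_r=\{r\}\cup\{t<r:r\in N_t\},\qquad\text{where } |B_r|\le\beta T .$$
For $0\le r\le T$, put
$$W_r=\frac1{\sqrt T}\sum_tx_{t,r},\qquad Q_r=\frac1T\sum_tx_{t,r}^2\in[0,1],\qquad \Lambda_r=e^{\mathrm i\theta W_r+\theta^2Q_r/2}.$$
Then $\Lambda_0=1$ and $\Lambda_T=\Lambda(\xi)$. Let $D_r=W_r-W_{r-1}$, $q_r=Q_r-Q_{r-1}$ and $m_r=\|D_r\|^2$. The second part of Lemma 1 gives
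$$m_r=\frac1T\sum_t\|d_{t,r}\|^2,\qquad \sum_rm_r\le\min(1,\bar{\mathcal I}),\qquad \sum_r\mathcal I(D_r)=\mathcal I(W_T)=\bar{\mathcal I}.\tag{5}$$

Given $\mathcal F_{r-1}$, the increment $D_r$ has mean zero, and $q_r$ has the same mean as $T^{-1}\sum_td_{t,r}^2$. Define the cross term
$$J_r=D_r^2-\frac1T\sum_td_{t,r}^2=\frac1T\sum_{t\ne u}d_{t,r}d_{u,r}.$$
Telescoping $\Lambda_r$ and applying (4) yields
$$|\mathbb E\Lambda_T-1|\le C\Big|\sum_r\mathbb E[\Lambda_{r-1}J_r]\Big|+C\sum_r\mathbb E\big(|D_r|^3+|D_rq_r|+q_r^2\big).\tag{6}$$

**Step 1: The terms with $q_r$.** We have $|q_r|\le(2/T)\sum_{t\in B_r}|d_{t,r}|$, so $\|q_r\|^2\le4\beta m_r$. Since $\beta\le1$,
$$\sum_r\mathbb E\big(|D_rq_r|+q_r^2\big)\le6\sqrt\beta\sum_rm_r\le6\sqrt{\beta\min(1,\bar{\mathcal I})}.$$
If $\kappa=0$, then $B_r=\{r\}$, $J_r=0$ and $|D_r|\le2T^{-1/2}$. In this case (6) is at most $CT^{-1/2}$, which proves the last claim.

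**Step 2: Third moments.** Let $g(x)=x|x|$, so that $|g(x)-g(y)|\le|x-y|(|x|+|y|)$. The variable $g(D_r^{(t)})$ does not depend on $Z_t$, and $\mathbb E_td_{t,r}=0$. Therefore
$$\begin{aligned}
\mathbb E|D_r|^3&=\frac1{\sqrt T}\sum_{t\in B_r}\mathbb E\Big[d_{t,r}\big(g(D_r)-g(D_r^{(t)})\big)\Big]\\
&\le\frac{4\sqrt{m_r}}{\sqrt T}\sum_{t\in B_r}\|D_r-D_r^{(t)}\|\ \le\ 4\sqrt{2\beta\, m_r\,\mathcal I(D_r)}.
\end{aligned}$$
By Cauchy–Schwarz and (5), $\sum_r\mathbb E|D_r|^3\le4\sqrt{2\beta\bar{\mathcal I}}$.

**Step 3: Cross terms.** Since no pair is mutual, each pair $\{t,u\}$ has a member that is not in the other member's training set. Assign the pair to one such member. Let $\mathcal O_t$ be the set of $u$ for which $\{t,u\}$ is assigned to $t$. Then
$$J_r=\frac2T\sum_{t\in B_r}d_{t,r}G_{t,r},\qquad G_{t,r}=\sum_{u\in\mathcal O_t}d_{u,r}.$$
By orthogonality, $\|G_{t,r}\|^2\le Tm_r$. Neither $G_{t,r}$ nor $\Lambda_{r-1}^{(t)}$ depends on $Z_t$. Hence
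$$\mathbb E\big[\Lambda_{r-1}^{(t)}\,d_{t,r}\,G_{t,r}\big]=0.$$
Subtract this zero term, and put $H_{t,r}=\max_{j\le r}|\Lambda_j-\Lambda_j^{(t)}|$. Cauchy–Schwarz gives
$$\begin{aligned}
\Big|\sum_r\mathbb E[\Lambda_{r-1}J_r]\Big|&\le\frac2T\Big(\sum_{t,r}\mathbb E\,H_{t,r-1}^2d_{t,r}^2\Big)^{1/2}\Big(\sum_r|B_r|\,Tm_r\Big)^{1/2}\\
&\le2\sqrt\beta\,\Big(\sum_{t,r}\mathbb E\,H_{t,r-1}^2d_{t,r}^2\Big)^{1/2}.
\end{aligned}\tag{7}$$

We bound the last sum by the summation by parts used in the martingale Carleson embedding. The process $H_{t,j}$ is adapted and nondecreasing in $j$, with $H_{t,0}=0$. Also,
$$\mathbb E\Big[\sum_{r>j}d_{t,r}^2\,\Big|\,\mathcal F_j\Big]\le\mathbb E[\xi_t^2\mid\mathcal F_j]\le1.$$
It follows that
$$\mathbb E\sum_rH_{t,r-1}^2d_{t,r}^2=\mathbb E\sum_{j\ge1}\big(H_{t,j}^2-H_{t,j-1}^2\big)\sum_{r>j}d_{t,r}^2\le\mathbb EH_{t,T}^2 .$$
The Lipschitz property gives
$$|\Lambda_j-\Lambda_j^{(t)}|^2\le C\Big(\big(W_j-W_j^{(t)}\big)^2+\frac1T\sum_u\big(x_{u,j}-x_{u,j}^{(t)}\big)^2\Big).$$
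Each difference on the right is an $(\mathcal F_j)$-martingale, because $x_{u,j}-x_{u,j}^{(t)}=\mathbb E[\xi_u-\xi_u^{(t)}\mid\mathcal F_j]$. By Doob's inequality and (5),
$$\sum_t\mathbb EH_{t,T}^2\le C\Big(\mathcal I(W_T)+\frac1T\sum_u\mathcal I(\xi_u)\Big)\le C\bar{\mathcal I}.$$
So (7) is at most $C\sqrt{\beta\bar{\mathcal I}}$. Substituting the three steps into (6) completes the proof. ∎

### B.2 General Designs

We may assume $\Delta_T\le1$, since $\Lambda$ is bounded.

**Step 1: Remove the seeds.** Given the log, $\Lambda(\xi)/\Lambda(\bar\xi)$ is a product of independent factors $e^{\mathrm i\theta x_t+\theta^2y_t/2}$, where
$$x_t=(\xi_t-\bar\xi_t)/\sqrt T,\qquad y_t=(\xi_t^2-\bar\xi_t^2)/T.$$
Both $x_t$ and $x_t^2-y_t$ have conditional mean zero. By (4), each factor has conditional mean $1+O(T^{-3/2})$. Hence
$$|\mathbb E\Lambda(\xi)-\mathbb E\Lambda(\bar\xi)|\le CT^{-1/2}.\tag{8}$$

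**Step 2: Remove the mutual pairs.** Let $\mathcal E$ consist of the $2\nu$ records in a largest family of disjoint mutual pairs. It meets every mutual pair. Put $\xi_t'=\bar\xi_{t,\{t\}}$ for $t\in\mathcal E$, and $\xi_t'=\bar\xi_t$ otherwise.

For $n\ge2$,
$$1-(1-1/\omega)^{n-1}\ge1-e^{-(n-1)/\omega}\ge\frac{\min(\omega,n)}{4\omega}.$$
By Lemma 1 and (2), each of the two sums in (3), for the families $\bar\xi$ and $\xi'$, is at most $8\nu\omega\,\mathrm{Sen}(1/\omega)$. Thus
$$|\mathbb E\Lambda(\bar\xi)-\mathbb E\Lambda(\xi')|\le C\Delta_T^{1/2}.$$

Now set $N_t=\emptyset$ for $t\in\mathcal E$. The new design has no mutual pairs and has core number at most $\kappa$. Each $\xi_t'$ belongs to $t$ in this design, and the sensitivity has not increased.

**Step 3: Smooth the learners.** If $\kappa=0$, Proposition 1 applied to $\xi'$ finishes the proof. Otherwise put
$$\delta=\mathrm{Sen}(\kappa/T),\qquad \epsilon=\min\{1,\kappa/(T\sqrt\delta)\},$$
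with $\epsilon=1$ when $\delta=0$. Since $\epsilon\ge\kappa/T$, we have $\mathrm{Sen}(\epsilon)\le\epsilon T\delta/\kappa\le\sqrt\delta$.

Let $\xi_t''$ be the average of $\xi_t'$ over resampling of its training records at rate $\epsilon$. Equivalently,
$$\xi_t''=\sum_{I\ni t}(1-\epsilon)^{|I|-1}\xi'_{t,I}.$$
This function belongs to $t$ and is bounded by one. By (2), $\|\xi_t'-\xi_t''\|^2\le\mathrm{Sen}(\epsilon)$. Orthogonality and (3) then give
$$|\mathbb E\Lambda(\xi')-\mathbb E\Lambda(\xi'')|\le C\delta^{1/4}.$$

If $\epsilon=1$, then $\xi_t''$ depends only on $Z_t$. Proposition 1 for the empty design gives $|\mathbb E\Lambda(\xi'')-1|\le CT^{-1/2}$.

If $\epsilon<1$, the inequality $n(1-\epsilon)^{n-1}\le1/\epsilon$ gives $\mathcal I(\xi_t'')\le1/\epsilon$. So $\beta\bar{\mathcal I}\le2\kappa/(T\epsilon)=2\sqrt\delta$, and Proposition 1 gives $|\mathbb E\Lambda(\xi'')-1|\le C\delta^{1/4}$. This proves Theorem 1. ∎

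### B.3 Proof of Corollary 1

The variable $Q_T$ is bounded and converges in probability to $\sigma^2$. Theorem 1 therefore gives $e^{\theta^2\sigma^2/2}\,\mathbb Ee^{\mathrm i\theta W_T}\to1$ for every $\theta$. This proves normality.

Expanding the sample variance gives
$$\hat\sigma^2\ge Q_T-(\widehat R-\overline R)^2+\frac2T\sum_t\xi_tR(\pi_t)-2(\widehat R-\overline R)\overline R .$$
For fixed seeds, both $\xi_t$ and $\xi_tR(\pi_t)$ are bounded and belong to $t$. By Lemma 1, their averages have second moments $O(\omega/T)$. Hence $\hat\sigma^2\ge\sigma^2-o_p(1)$ when $\omega=o(T)$, and the coverage claim follows. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Sufficiency

For Theorem 2, both classes have bounded influence, by definition or by Lemma 2. Condition (i) and inequality (1) give $\Delta_T\to0$. Also $\omega\le\kappa+1=o(T)$. Corollary 1 now gives (ii) and (iii).

For Theorem 3, rescale so that $C_0=1$, adjusting $L$ accordingly. Symmetry gives
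$$\|\bar\xi_t-\mathbb E_s\bar\xi_t\|^2\le L/|N_t|\qquad\text{for }s\in N_t.$$
In each mutual pair, choose a member with the larger training set, and delete the other member from that set. Let $\xi_t'$ be $\bar\xi_t$ with the records deleted from $N_t$ integrated out. Put $\rho_t=\bar\xi_t-\xi_t'$. By the Hoeffding decomposition,
$$\sum_t\|\rho_t\|^2\le\sum_{\{s,t\}\ \mathrm{mutual}}\frac{L}{\max(|N_s|,|N_t|)}\le L\nu_{\mathrm{sym}}.$$
If $\{s,t\}$ is not mutual, then $\mathbb E\rho_s\rho_t=0$. If it is mutual, then
$$|\mathbb E\rho_s\rho_t|=\big|\mathbb E\big[(\rho_s-\mathbb E_t\rho_s)(\rho_t-\mathbb E_s\rho_t)\big]\big|\le L\,(|N_s||N_t|)^{-1/2}.$$
Thus $\|\sum_t\rho_t\|^2\le3L\nu_{\mathrm{sym}}=o(T)$.

The reduced design has no mutual pairs and has core number at most $\kappa$. Moreover $\mathcal I(\xi_t')\le1+L$. By (8), (3) and Proposition 1, $\mathbb E\Lambda(\xi)\to1$. The argument of Appendix B.3 gives (ii) and (iii).

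### C.2 Cycles Produce Undercoverage

For a standard normal variable $G$, define
$$\Psi(x,v)=\mathbb P\big(|x+\sqrt{1-v}\,G|>z\big),\qquad c_j=\partial_x^j\Psi(0,0).$$
Then $c_0=\alpha$ and $c_2=2z\Phi'(z)\ne0$.

Call a $T\times T$ matrix $M$ *admissible* if its entries are nonnegative, $M_{ts}=0$ for $s\notin N_t$, and $\sum_sM_{ts}^2\le1/T$ for every $t$.

**Lemma 4.** *Fix $k\ge2$. For every admissible $M$ and $\eta\in(0,1)$, there are learners in the test environment with $\mathrm{Inf}\le k\eta^2$, for which $Q_T$ and $\hat\sigma^2$ converge in probability to $1/16$, and*
$$\mathbb P(\text{the Wald interval misses }\overline R)=\alpha+|c_k|\,\eta^k\operatorname{tr}M^k+O(\eta^{k+1})+o(1).$$
*The implied constant depends only on $k$ and $\alpha$. The last term tends to zero as $T\to\infty$, uniformly in $M$ and $\eta$.*

*Proof.* **Construction.** Let $\Omega$ be the $k\times k$ cyclic permutation matrix, with one nonzero entry changed to $-1$ if $c_k<0$. Put $\mathbf M=M\otimes\Omega$. Since $\operatorname{tr}\mathbf M^j=\operatorname{tr}M^j\operatorname{tr}\Omega^j$,
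$$\operatorname{tr}\mathbf M^j=0\quad(1\le j<k),\qquad c_k\operatorname{tr}\mathbf M^k=k\,|c_k|\operatorname{tr}M^k.\tag{9}$$
Take $g_t\in\mathbb R^k$, and define
$$u_t=\sqrt T\sum_sM_{ts}\,\Omega g_s,\qquad y_t=\langle g_t,u_t\rangle .$$
The vector $u_t$ is centered Gaussian, has covariance at most the identity, and is independent of $g_t$. Let $a_t$ be $\eta y_t$ clipped to $[-1/2,1/2]$, and use
$$h_t=a_t+\sqrt{1-a_t^2}\;\zeta_t .$$
Since $a_t$ is odd in $g_t$, the function $h_t$ belongs to $t$. Also $|h_t|\le\sqrt2$.

The function $h_t$ is $2\eta$-Lipschitz in $y_t$. The gradient of $y_t$ in the training variables has norm at most $|g_t|$. The Gaussian Poincaré inequality, applied to each record, therefore gives $\mathrm{Inf}\le4k\eta^2/16\le k\eta^2$.

We have $h_t^2=1+2a_t\sqrt{1-a_t^2}\,\zeta_t$, so $Q_T\xrightarrow{\mathrm p}1/16$. Lemma 1 gives $\|W_T\|=O(1)$. Hence $\hat\sigma^2=Q_T-W_T^2/T\xrightarrow{\mathrm p}1/16$.

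**Reduction to quadratic forms.** Put $A=T^{-1/2}\sum_ta_t$ and $B=T^{-1}\sum_ta_t^2\le1/4$. Condition on $g=(g_t)$. By the Berry–Esseen theorem, $4W_T$ is then within $O(T^{-1/2})$ of $\mathcal N(A,1-B)$ in Kolmogorov distance. These normal laws have uniformly bounded densities, and $4\hat\sigma\xrightarrow{\mathrm p}1$. So the probability of a miss is $\mathbb E\Psi(A,B)+o(1)$.

Define
$$P=\langle g,\mathbf Mg\rangle=\frac1{\sqrt T}\sum_ty_t,\qquad V=|\mathbf Mg|^2=\frac1T\sum_t|u_t|^2 .$$
The variable $P$ is a centered Gaussian quadratic form with variance at most $2k$. Thus each moment of $P$, $V$ and $y_t$ is bounded in terms of $k$ and its order.

The functions $\eta y_t-a_t$ and $y_t^2-|u_t|^2$ belong to $t$. By the Poincaré and Markov inequalities,
$$\mathcal I(\eta y_t-a_t)\le\eta^2\,\mathbb E\big[(|u_t|^2+|g_t|^2)\,\mathbf 1\{|\eta y_t|>\tfrac12\}\big]=O(\eta^{2k+2}).$$
In the same way, $\mathcal I(y_t^2-|u_t|^2)=O(1)$ and $\mathbb E|\eta^2y_t^2-a_t^2|=O(\eta^{k+1})$. Lemma 1 now gives
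$$\|A-\eta P\|=O(\eta^{k+1}),\qquad \mathbb E|B-\eta^2V|=O(\eta^{k+1}+T^{-1/2}).$$

Modify $\Psi$ for $v>1/4$, by a smooth cutoff in $v$, so that each of its derivatives is bounded on $\mathbb R\times[0,\infty)$. The probability of a miss is then
$$\mathbb E\Psi(\eta P,\eta^2V)+O(\eta^{k+1})+o(1).$$

**Expansion.** Near $v=0$ we have $\partial_v\Psi=-\frac12\partial_x^2\Psi$. Taylor's formula therefore gives
$$\mathbb E\Psi(\eta P,\eta^2V)=\sum_{j=0}^kc_j\,\eta^j\,\mathbb E\,p_j(P,V)+O(\eta^{k+1}),$$
where $p_j(x,v)$ is the coefficient of $\lambda^j$ in $e^{\lambda x-\lambda^2v/2}$. For small real $\lambda$, a linear change of variables gives
$$\mathbb Ee^{\lambda P-\lambda^2V/2}=\int\frac{e^{-|g-\lambda\mathbf Mg|^2/2}}{(2\pi)^{kT/2}}\,dg=\frac1{\det(\mathrm{Id}-\lambda\mathbf M)}=\exp\sum_{j\ge1}\frac{\lambda^j\operatorname{tr}\mathbf M^j}j .$$
Comparing coefficients and using (9), we get $\mathbb Ep_j=0$ for $1\le j<k$, and $c_k\,\mathbb Ep_k=|c_k|\operatorname{tr}M^k$. ∎

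Let $M^\circ_{ts}=(T|N_t|)^{-1/2}$ for $s\in N_t$, and $M^\circ_{ts}=0$ otherwise. This matrix is admissible.

**Lemma 5.** *Suppose that $\kappa\ge cT$ along a subsequence, for some $c>0$. Then there is $k\ge2$ with $c_k\ne0$ such that $\operatorname{tr}(M^\circ)^k\ge c^k/2$ along a further subsequence.*

*Proof.* Take a set that attains the maximum in the definition of $\kappa$. For each record $s$ in it, choose exactly $\kappa$ records $t$ in it with $s\in N_t$, and put $\Pi_{st}=1/\kappa$. Set all other entries to zero. Then $\Pi$ is a stochastic matrix on this set, and its squared Frobenius norm is at most $1/c$. Since $M^\circ_{ts}\ge c\,\Pi_{st}$, we have
$$\operatorname{tr}(M^\circ)^k\ge c^k\operatorname{tr}\Pi^k.$$

List the eigenvalues of $\Pi$ by decreasing modulus, starting with $\lambda_1=1$ and padding with zeros. Schur's inequality gives $|\lambda_i|^2\le\min\{1,1/(ci)\}$. Pass to a subsequence along which every $\lambda_i$ converges to a limit $\mu_i$. By dominated convergence, $\operatorname{tr}\Pi^k\to\sum_i\mu_i^k$ for each $k\ge3$.

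The terms with $|\mu_i|<1$ have a sum that tends to zero as $k\to\infty$. Finitely many $\mu_i$ have modulus one, and $\mu_1=1$. Let $\mathcal K$ be the set of even $k$ such that $\operatorname{Re}\mu_i^k\ge0$ for all of these. The set $\mathcal K$ has bounded gaps, because a rotation of a torus returns to each neighborhood of its starting point with bounded gaps. For all large $k\in\mathcal K$, the limit of $\operatorname{tr}\Pi^k$ exceeds $1/2$.

It remains to find a large $k\in\mathcal K$ with $c_k\ne0$. Fourier inversion gives
$$1-\Psi(x,0)=\frac2\pi\int_0^\infty\frac{\sin zr}r\,\cos(rx)\,e^{-r^2/2}\,dr .$$
For even $k\ge2$, it follows that $c_k$ is a nonzero multiple of $\mathbb E\sin(z\chi_k)$, where $\chi_k$ has the chi distribution with $k$ degrees of freedom. Since $\chi_k-\sqrt k\xrightarrow{\mathrm d}\mathcal N(0,1/2)$,
$$\mathbb E\sin(z\chi_k)=e^{-z^2/4}\sin(z\sqrt k)+o(1).$$
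The set of $k$ with $|\sin(z\sqrt k)|\ge1/2$ contains arbitrarily long intervals. It therefore meets $\mathcal K$ infinitely often. ∎

### C.3 Necessity

Suppose that the graph condition of Theorem 2 or Theorem 3 fails. Along a subsequence, one of the following holds for some $c>0$.

1. $\kappa\ge cT$. Take $M=M^\circ$, and take $k$ from Lemma 5.
2. $\nu\ge cT$, in Theorem 2. Take $k=2$. Put $M_{st}=M_{ts}=T^{-1/2}$ on $\nu$ disjoint mutual pairs, and zero elsewhere. Then $\operatorname{tr}M^2\ge2c$.
3. $\nu_{\mathrm{sym}}\ge cT$, in Theorem 3. Take $k=2$ and $M=M^\circ$. Then $\operatorname{tr}M^2=2\nu_{\mathrm{sym}}/T\ge2c$.

In each case $c_k\ne0$, and $\operatorname{tr}M^k$ stays above a positive constant along a subsequence. For a small fixed $\eta$, Lemma 4 gives learners with $\mathrm{Inf}\le L$ whose miss probability has upper limit strictly above $\alpha$. So (iii) fails. Since $\hat\sigma\xrightarrow{\mathrm p}\sigma$, (ii) fails too.

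When $M=M^\circ$, the learner uses its data only through
$$u_t=|N_t|^{-1/2}\sum_{s\in N_t}\Omega g_s,$$
with $u_t=0$ for an empty training set. This is one symmetric algorithm for all $t$ and $T$, as Theorem 3 claims.

For the dropout class, condition on the seeds and apply Lemma 4 to $M$ with the entries of discarded records set to zero. This matrix is still admissible. Each closed walk of length $k$ survives with probability at least $(1-p)^k$, and all weights are nonnegative. The expected trace of its $k$-th power is therefore at least $(1-p)^k\operatorname{tr}M^k$. The error terms in Lemma 4 are uniform, so averaging over the seeds gives the same conclusion. ∎

## Appendix D. Proof of Theorem 4

**Step 1: The design.** Write $b=\kappa_T$ and $n=\lfloor\delta T/(2b)\rfloor$, so that $n\to\infty$. Choose disjoint blocks $F_1,\dots,F_n,G_1,\dots,G_n$ of $b$ records each. Set
$$N_t=G_i\quad(t\in F_i),\qquad N_t=\bigcup_{j\ne i}F_j\quad(t\in G_i),$$
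and let all other training sets be empty.

There are no mutual pairs. A record outside the $F$-blocks trains at most $b$ policies, and records in the $F$-blocks do not train each other's policies. Hence $\kappa\le b$. For $n\ge2$, the union of all blocks shows that $\kappa=b$.

**Step 2: The learners.** Let $a_i$ and $c_i$ be $b^{-1/2}$ times the sums of $\varepsilon_t$ over $F_i$ and $G_i$, respectively. Define $a_i'$ and $c_i'$ in the same way from $\zeta_t$. Put $\Theta=\sum_ia_i$. In the test environment, use
$$h_t=\varepsilon_t\sin\varphi_t+\zeta_t\cos\varphi_t,\qquad \varphi_t=\begin{cases}c_i,&t\in F_i,\\ \Theta-a_i,&t\in G_i,\\0,&\text{otherwise.}\end{cases}$$
Then $h_t$ belongs to $t$ and $|h_t|\le\sqrt2$. For $s\in N_t$,
$$\|h_t-\mathbb E_sh_t\|^2\le\tfrac12\|\varphi_t-\varphi_t^{(s)}\|^2=1/b.$$
So $\mathrm{Inf}\le n\le\delta T/\kappa_T$. Since $h_t^2=1+\varepsilon_t\zeta_t\sin2\varphi_t$, Assumption 2 holds with $\sigma^2=1/16$.

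**Step 3: The conditional variance is random.** We have
$$4W_T=\sqrt{b/T}\sum_i\Xi_i+T^{-1/2}\sum_{t\ \text{outside the blocks}}\zeta_t,$$
where
$$\Xi_i=a_i\sin c_i+a_i'\cos c_i+c_i\sin(\Theta-a_i)+c_i'\cos(\Theta-a_i).$$
Given $a=(a_1,\dots,a_n)$, all summands are independent and centered.

Put $\gamma=\mathbb E[c_1\sin c_1]$. Since $x\sin x\ge x^2-x^4/6$ and $\mathbb Ec_1^4\le3$, we have $1/2\le\gamma\le1$. A direct computation gives
$$\operatorname{Var}(\Xi_i\mid a)=a_i^2\,\mathbb E\sin^2c_1+\mathbb E\cos^2c_1+1+2\gamma\,a_i\sin(\Theta-a_i).$$
By Chebyshev's inequality, the averages over $i$ of $a_i^2$, $a_i\cos a_i$ and $a_i\sin a_i$ are $1$, $0$ and $\gamma$, up to $o_p(1)$. Expanding $\sin(\Theta-a_i)$ and using $2nb/T\to\delta$, we obtain
$$\operatorname{Var}(4W_T\mid a)=1-\delta\gamma^2\cos\Theta+o_p(1).$$
The third absolute moments of the summands add up to $O(n(b/T)^{3/2}+T^{-1/2})=o(1)$. Lyapunov's estimate, applied conditionally on $a$, therefore gives
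$$\mathbb Ee^{4\mathrm iW_T}=e^{-1/2}\,\mathbb E\exp\big(\tfrac12\delta\gamma^2\cos\Theta\big)+o(1).$$

**Step 4: Conclusion.** For $|x|\le2$ we have $|\cos x|\le e^{-x^2/8}$. Hence, for $j=1,2$,
$$|\mathbb E\cos j\Theta|=|\cos(j/\sqrt b)|^{nb}\le e^{-n/8}\to0 .$$
So $\mathbb E\cos\Theta\to0$ and $\mathbb E\cos^2\Theta\to1/2$. Using $e^x\ge1+x+x^2/4$ on $[-1,1]$ and $\gamma\ge1/2$, we get
$$\liminf_{T\to\infty}\operatorname{Re}\mathbb Ee^{4\mathrm iW_T}\ge e^{-1/2}\Big(1+\frac{\delta^2}{512}\Big).$$
Convergence of $W_T$ to $\mathcal N(0,1/16)$ would give the limit $e^{-1/2}$. This proves Theorem 4. ∎
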